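\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\title{Best constants for tensor complementarity problems with B tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song and Mei bounded the solutions of a tensor complementarity problem with a B tensor from below, in terms of the diagonal entries. We study the best possible lower and upper bounds. First, for every B tensor and every $p$-norm, we give an explicit lower bound whose constant is within a factor $2$ of the best constant for that tensor. In the Euclidean norm and order $m\geq3$, we determine the best constant up to a factor $1+o(1)$ as the dimension $n$ grows, whereas the earlier constant can be too large by a factor of order $n^{m/2}$. We also find the optimal lower bound that uses only the diagonal, and show that symmetry improves it further. Next, for a symmetric B tensor, we determine exactly the best upper bound for the $1$-norm of a solution in terms of the $\infty$-norm of the data. Its constant is the value of a convex program and is computable to any accuracy in polynomial time. Finally, without symmetry and for $m\geq 3$, both this constant and the largest norm of a solution are NP-hard to approximate within $2^{n^{1-\delta}}$.
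\vspace{3mm}

\noindent{\bf Key words:} B tensor, tensor complementarity problem, best constant, hidden convexity, NP-hardness.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):} 90C33, 15A69, 90C25, 68Q17.
\end{abstract}

\section{Introduction}

The tensor complementarity problem $TCP(\cA,q)$ is obtained from the linear complementarity problem by replacing the linear map with a homogeneous polynomial map. It goes back to Song and Qi \cite{SQ2015}, and Huang and Qi \cite{HQ} showed that it models Nash equilibria of multilinear games. Its solutions are often not unique, so one wants estimates that hold for all of them and can be computed from $\cA$ and $q$.

For matrices, estimates of this kind are part of error bound theory; see Mathias and Pang \cite{MP} for P matrices and Garc\'ia-Esnaola and Pe\~na \cite{GP} for B matrices. For strictly semi-positive tensors, Song and Yu \cite{SY} proved upper bounds and Song and Qi \cite{SQ2017} proved lower bounds. Their constants are values of nonconvex optimization problems, which in the case of the lower bounds can be estimated by absolute row sums. Both papers ask whether the bounds are optimal, and \cite{SQ2017} also asks how to compute them. For B tensors, Song and Mei \cite{SM} showed that the solution set is nonempty and bounded, and gave lower bounds that involve only the diagonal. Later, Xu, Gu and Huang \cite{XGH} found explicit two-sided bounds for generalized row strictly diagonally dominant tensors with positive diagonal. Further bounds are due to Mei and Yang \cite{MY}, for nonnegative tensors, and to Xu and Huang \cite{XH}.

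Our aim is to improve the main theorem of Song and Mei \cite[Theorem 4.6]{SM} until its constant matches the best one for the given tensor, and to decide when the same can be done for upper bounds. We know of no earlier explicit Euclidean bound whose constant is within a dimension-free factor of the best one for every B tensor. Example \ref{ex41} shows that general bounds built from diagonal entries and row sums cannot have this property.

The proofs use the structure of B tensors, which Song and Qi \cite{SQ2015} introduced as an analogue of the B matrices of Pe\~na \cite{P}. Several ideas come from earlier work. Splitting a B matrix into a Z matrix and a matrix of rank one is standard \cite{P,GP}. Qi and Song \cite{QS} decomposed a symmetric B tensor into an M tensor and partially all one tensors, and we use a variant of their decomposition based on row means. The substitution $\xi_i=x_i^m$ is known to make forms with nonpositive off-diagonal coefficients convex; see Hu, Li and Qi \cite{HLQ}. The Motzkin--Straus theorem \cite{MS} is a familiar source of hardness results for tensors \cite{HL}.

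Section 2 fixes notation and defines the best constants. In Section 3, we describe a B tensor through its row means, and find the least entrywise upper bound of the symmetric B tensors with a given diagonal. In Section 4, we determine the best lower-bound constant within a factor $2$ in every $p$-norm, and asymptotically for $1<p\leq m-1$. This gives Theorem \ref{thm42}, which strengthens all three inequalities of Song and Mei. In Section 5, we compute the best upper-bound constant of a symmetric B tensor for the $1$-norm of the solution and the $\infty$-norm of the data (Theorem \ref{thm52}). We then show that, for nonsymmetric B tensors of order at least three, even a very rough approximation of it is NP-hard (Theorem \ref{thm53}).

\section{Preliminaries and basic facts}

Throughout, $m,n\geq2$, $[n]=\{1,\dots,n\}$ and
$$d=m-1.$$
Let $T_{m,n}$ be the space of real tensors $\cA=(a_{i_1\cdots i_m})$ with indices in $[n]$, and let $S_{m,n}$ be the subspace of symmetric ones. An entry is diagonal if all its indices coincide, and off-diagonal otherwise. For $\alpha=(\alpha_1,\dots,\alpha_d)\in[n]^d$ put $x^\alpha=x_{\alpha_1}\cdots x_{\alpha_d}$, and write
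$$(\cA x^{d})_i=\sum_{\alpha\in[n]^d}a_{i\alpha}x^\alpha,\qquad \cA x^m=x^\top(\cA x^{d}).$$
A solution of $TCP(\cA,q)$ is a vector $x\in\R^n$ with
$$x\geq0,\qquad q+\cA x^{d}\geq0,\qquad x^\top(q+\cA x^{d})=0.$$
In particular, $(\cA x^d)_i=-q_i$ whenever $x_i>0$.

We write $e$ for the all one vector, $e_i$ for the $i$th unit vector, $x_+$ for the positive part of $x$, and $x^{[t]}$ for its componentwise $t$th power. The standard simplex is $\Delta=\{x\geq0:\|x\|_1=1\}$. For $J\subseteq[n]$ put $x(J)=\sum_{j\in J}x_j$. The tensor $\cE^J$ has entry $1$ where all indices lie in $J$ and entry $0$ elsewhere, and $\cI^J$ is its diagonal part. We omit $J$ when $J=[n]$.

\begin{definition}[\cite{SQ2015}]
The diagonal $a\in\R^n$ and the vector of row means $\rho\in\R^n$ of $\cB=(b_{i_1\cdots i_m})\in T_{m,n}$ are given by
$$a_i=b_{ii\cdots i},\qquad \rho_i=\frac1{n^{d}}\sum_{\alpha\in[n]^d}b_{i\alpha}.$$
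We call $\cB$ a B tensor if $\rho_i>0$ and $\rho_i>b_{i\alpha}$ for all $i\in[n]$ and all $\alpha\neq(i,\dots,i)$.
\end{definition}

In this notation, the result to be improved reads as follows.

\begin{lemma}\label{lem21} \emph{(Song and Mei \cite[Corollary 3.3, Theorem 4.6]{SM})}
Let $\cB$ be a B tensor. For every $q$, the solution set of $TCP(\cB,q)$ is nonempty and bounded, and each nonzero solution $x$ satisfies
\begin{itemize}
\item[(i)] $\|(-q)_+\|_\infty<n^{d}\,\|a\|_\infty\,\|x\|_\infty^{d}$;
\item[(ii)] $\|(-q)_+\|_2<n^{d/2}\,\|a\|_2\,\|x\|_2^{d}$;
\item[(iii)] $\|(-q)_+\|_m<n^{d^2/m}\,\|a\|_{m/d}\,\|x\|_m^{d}$ if $m$ is even.
\end{itemize}
\end{lemma}

\begin{definition}
Let $\cA\in T_{m,n}$ and $1\leq p,r\leq\infty$. We denote by $K_{p,r}(\cA)$ the supremum, and by $\kappa_{p,r}(\cA)$ the infimum, of $\|(-q)_+\|_r/\|x\|_p^d$ over all $q\in\R^n$ and all nonzero solutions $x$ of $TCP(\cA,q)$.
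\end{definition}

When positive, these are the best constants, for the fixed tensor $\cA$ and all $q$, in
$$\frac{\|(-q)_+\|_r}{K_{p,r}(\cA)}\leq\|x\|_p^{d}\leq\frac{\|(-q)_+\|_r}{\kappa_{p,r}(\cA)}.$$
Every solution satisfies $(-q)_+\leq(\cA x^d)_+$, and every $x\geq0$ is a solution for $q=-\cA x^d$. Hence
\begin{equation}\label{eqK}
K_{p,r}(\cA)=\max\{\|(\cA x^d)_+\|_r:\ x\geq0,\ \|x\|_p=1\}.
\end{equation}
In particular, $K_{p,r}$ is continuous and nondecreasing in the entries of $\cA$.

Three classical results will be needed in Section 5.

\begin{lemma}\label{lem22} \emph{(Gr\"otschel, Lov\'asz and Schrijver \cite[Section 4.3]{GLS})}
Let $Q\subset\R^\nu$ be compact and convex, given with a rational ball inside it and a rational ball containing it. Suppose that an oracle, on input of a rational point $w$ and a rational $\delta>0$, correctly asserts either $w\notin Q$ or $\operatorname{dist}(w,Q)\leq\delta$. Then the minimum of a rational linear function on $Q$ can be computed with additive error $\varepsilon$ in oracle time polynomial in $\nu$, the length of the data and $\log(1/\varepsilon)$.
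\end{lemma}

\begin{lemma}\label{lem23} \emph{(Motzkin and Straus \cite{MS})}
If a graph has adjacency matrix $M$ and clique number $\omega$, then $\xi^\top M\xi\leq(1-1/\omega)\|\xi\|_1^2$ for all $\xi\geq0$.
\end{lemma}

\begin{lemma}\label{lem24} \emph{(Poincar\'e--Miranda theorem, see \cite{Ku})}
Let $f_1,\dots,f_\nu$ be continuous on the box $\prod_{j=1}^\nu[l_j,u_j]$. Suppose that, for each $j$, $f_j\leq0$ where the $j$th coordinate is $l_j$ and $f_j\geq0$ where it is $u_j$. Then $f_1,\dots,f_\nu$ have a common zero in the box.
\end{lemma}

\section{B tensors are controlled by their row means}

\begin{theorem}\label{thm31}
Let $\cB\in T_{m,n}$ be a B tensor, $x\geq0$ and $i\in[n]$. Then $0<\rho_i<a_i$, and
\begin{itemize}
\item[(i)] $(\cB x^d)_i\leq\rho_i\|x\|_1^d+(a_i-\rho_i)x_i^d\leq a_i\|x\|_1^d$;
\item[(ii)] $(\cB x^d)_i\geq\rho_i\|x\|_1^d$ if $x_i=\|x\|_\infty$.
\end{itemize}
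\end{theorem}

\begin{proof}
For $\alpha\neq(i,\dots,i)$ put $c_{i\alpha}=\rho_i-b_{i\alpha}>0$. The sum of these numbers is
$$(n^d-1)\rho_i-(n^d\rho_i-a_i)=a_i-\rho_i,$$
so $a_i>\rho_i$. Since $\sum_{\alpha}x^\alpha=\|x\|_1^d$, we have
$$(\cB x^d)_i=\rho_i\|x\|_1^d+\sum_{\alpha\neq(i,\dots,i)}c_{i\alpha}(x_i^d-x^\alpha).$$
Now (i) follows from $x^\alpha\geq0$ and $x_i\leq\|x\|_1$, and (ii) follows from $x^\alpha\leq\|x\|_\infty^d$.
\end{proof}

We turn to symmetric tensors. For a positive vector $\rho$, let $\cH(\rho)\in S_{m,n}$ be the tensor with off-diagonal entries $\min\{\rho_{i_1},\dots,\rho_{i_m}\}$ and row means $\rho_i$. Its diagonal entries are then
\begin{equation}\label{eqh}
h_i(\rho)=\rho_i+\sum_{\alpha\in[n]^d}\max\{0,\rho_i-\rho_{\alpha_1},\dots,\rho_i-\rho_{\alpha_d}\}.
\end{equation}
Put $J_k=\{k,\dots,n\}$ and $n_k=n-k+1$. If $\rho_1\leq\dots\leq\rho_n$, put $\rho_0=0$ and $w_k=\rho_k-\rho_{k-1}\geq0$. Then
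\begin{equation}\label{eqH}
\cH(\rho)=\sum_{k=1}^nw_k\left(\cE^{J_k}+(n^d-n_k^d)\cI^{J_k}\right),
\end{equation}
because both sides have the same off-diagonal entries and the same row sums.

Part (i) of the next lemma is a variant of the decomposition of Qi and Song \cite[Theorem 4]{QS}. Part (ii) is what will make convex optimization applicable in Section 5.

\begin{lemma}\label{lem31}
Let $\cB\in S_{m,n}$ be a B tensor with row means $\rho$.
\begin{itemize}
\item[(i)] The tensor $\cL=\cB-\cH(\rho)$ has negative off-diagonal entries and zero row sums.
\item[(ii)] If $\rho_1\leq\dots\leq\rho_n$ and $\eta(x)=\sum_{k=1}^nw_kx(J_k)^d$, then
$$\sum_{i=1}^n(\cB x^d)_i\geq n\,\eta(x)\quad\mbox{for all }x\geq0.$$
\end{itemize}
\end{lemma}

\begin{proof}
(i) By symmetry, an off-diagonal entry $b_{i_1\cdots i_m}$ is less than each of $\rho_{i_1},\dots,\rho_{i_m}$. The row sums of $\cB$ and $\cH(\rho)$ agree by definition.

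(ii) Write $\cL=(l_{i_1\cdots i_m})$. By (i) and the arithmetic-geometric mean inequality, which is an equality on the diagonal,
$$\sum_{i=1}^n(\cL x^d)_i\geq\sum_{i_1,\dots,i_m}l_{i_1\cdots i_m}\frac{x_{i_2}^d+\dots+x_{i_m}^d}{d}=0.$$
The last equality holds because $\cL$ is symmetric with zero row sums. Next, $\sum_{i\in J_k}x_i^d\geq n_k^{1-d}x(J_k)^d$, so \eqref{eqH} gives
$$
\begin{aligned}
\sum_{i=1}^n(\cH(\rho)x^d)_i&=\sum_{k=1}^nw_k\Big(n_kx(J_k)^d+(n^d-n_k^d)\sum_{i\in J_k}x_i^d\Big)\\
&\geq\sum_{k=1}^nw_k\frac{n^d}{n_k^{d-1}}\,x(J_k)^d\geq n\,\eta(x).
\end{aligned}
$$
Adding the two estimates proves (ii).
\end{proof}

\begin{theorem}\label{thm32}
Let $0=a_0<a_1\leq\dots\leq a_n$, and define
\begin{equation}\label{eqstar}
\rho_i^*=\sum_{k=1}^i\frac{a_k-a_{k-1}}{1+n^d-(n-k+1)^d},\qquad i\in[n].
\end{equation}
Every symmetric B tensor $\cB$ with diagonal $a$ satisfies $\rho\leq\rho^*$ and, entrywise, $\cB\leq\cH(\rho^*)$. Moreover, $\cH(\rho^*)$ is a limit of such tensors.
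\end{theorem}

\begin{proof}
The vector $\rho^*$ is positive and nondecreasing, and \eqref{eqH} gives $h_i(\rho^*)=a_i$. By Lemma \ref{lem31}(i), the diagonal of $\cL$ is positive, so $h_i(\rho)<a_i$.

Choose $i$ that maximizes $\rho_i-\rho_i^*$. Then $\rho_i-\rho_j\geq\rho_i^*-\rho_j^*$ for all $j$, and \eqref{eqh} yields
$$\rho_i-\rho_i^*\leq h_i(\rho)-h_i(\rho^*)<0.$$
Thus $\rho\leq\rho^*$. Each off-diagonal entry $b_{i_1\cdots i_m}$ is therefore at most $\min_j\rho^*_{i_j}$. Since the diagonals agree, $\cB\leq\cH(\rho^*)$.

Finally, let $\mathcal D$ be the diagonal tensor with diagonal $a$, and let $0<\varepsilon<1$. The symmetric tensor $(1-\varepsilon)\cH(\rho^*)+\varepsilon\mathcal D$ has diagonal $a$. Its $i$th row mean exceeds $(1-\varepsilon)\rho_i^*$, and no off-diagonal entry of that row does. So it is a B tensor, and it tends to $\cH(\rho^*)$ as $\varepsilon\to0$.
\end{proof}

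\section{Lower bounds for the solution set}

For a B tensor $\cB$, define
$$\Lambda_{p,r}(\cB)=\max\left\{\|a\|_\infty,\ n^{d(1-1/p)}\|\rho\|_r\right\}.$$
This explicit number determines the best lower-bound constant up to a factor $2$.

\begin{theorem}\label{thm41}
Let $\cB\in T_{m,n}$ be a B tensor and $1\leq p\leq r\leq\infty$. Then
\begin{itemize}
\item[(i)] $\Lambda_{p,r}(\cB)\leq K_{p,r}(\cB)\leq n^{d(1-1/p)}\|\rho\|_r+\|a-\rho\|_\infty<2\Lambda_{p,r}(\cB)$;
\item[(ii)] if $m\geq3$ and $1<p<\infty$, then
$$K_{p,r}(\cB)\leq2^{(1-d/p)_+}(1+\varepsilon_n)^d\Lambda_{p,r}(\cB),\qquad \varepsilon_n=n^{-\frac{p-1}{2p}}+n^{-\frac{d-1}{2pd}}.$$
\end{itemize}
In particular, for fixed $m\geq3$ and $1<p\leq m-1$, the ratio $K_{p,r}(\cB)/\Lambda_{p,r}(\cB)$ tends to $1$ as $n\to\infty$, uniformly over all B tensors.
\end{theorem}

\begin{proof}
(i) In \eqref{eqK}, the vector $e_i$ gives a value at least $a_i$, and the vector $n^{-1/p}e$ gives $n^{d(1-1/p)}\|\rho\|_r$. This proves the first inequality.

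Let $x\geq0$ with $\|x\|_p=1$, and put $\sigma=n^{-(1-1/p)}\|x\|_1$. Since $r\geq p$, we have $\|x^{[d]}\|_r\leq\|x^{[d]}\|_p=\|x\|_{pd}^d$. So Theorem \ref{thm31}(i) gives
\begin{equation}\label{eqsplit}
\|(\cB x^d)_+\|_r\leq n^{d(1-1/p)}\|\rho\|_r\,\sigma^d+\|a-\rho\|_\infty\,\|x\|_{pd}^d.
\end{equation}
Both $\sigma$ and $\|x\|_{pd}$ are at most $1$, which proves the second inequality. The third follows from $0<\rho_i<a_i$.

(ii) We show that $\sigma$ and $\|x\|_{pd}$ depend mainly on disjoint parts of $x$. Let $\tau=n^{-1/(2p)}$. Write $x=u+v$, where $v$ keeps the components of $x$ larger than $\tau$ and $u$ keeps the others. Put $U=\|u\|_p$ and $V=\|v\|_p$, so that $U^p+V^p=1$. We have
$$\|v\|_1\leq\tau^{1-p}V^p\leq\tau^{1-p},\qquad \|u\|_{pd}^{pd}\leq\tau^{p(d-1)}U^p\leq\tau^{p(d-1)}.$$
Together with $\|u\|_1\leq n^{1-1/p}U$ and $\|v\|_{pd}\leq V$, this gives
$$\sigma\leq U+n^{-\frac{p-1}{2p}},\qquad \|x\|_{pd}\leq V+n^{-\frac{d-1}{2pd}}.$$
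By the triangle inequality and the comparison of norms in $\R^2$,
$$\left(\sigma^d+\|x\|_{pd}^d\right)^{1/d}\leq(U^d+V^d)^{1/d}+\varepsilon_n\leq2^{(1/d-1/p)_+}(1+\varepsilon_n).$$
The right side of \eqref{eqsplit} is at most $\Lambda_{p,r}(\cB)(\sigma^d+\|x\|_{pd}^d)$, and (ii) follows.
\end{proof}

For $p=r=\infty$, the absolute row sum estimate in \cite{SQ2017} already has the right order for B tensors. In the Euclidean norm, however, Theorem \ref{thm41} can gain a power of $n$ over Lemma \ref{lem21} and over all general row sum estimates at once.

\begin{example}\label{ex41}
Fix $m\geq3$ and let $\cB=\cE+n^{m/2}\cI$. Then $\cB$ is a symmetric B tensor with $K_{2,2}(\cB)=(1+o(1))n^{m/2}$, while the constant in Lemma \ref{lem21}(ii) exceeds $n^m$.

Moreover, consider any upper estimate of $K_{2,2}$ that is valid for all nonnegative tensors with positive diagonal, and that depends only on $m$, $n$, the diagonal and the row sums. Its value at $\cB$ is at least $n^{m-1}-1$.
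\end{example}

\begin{proof}
Here $a_i=n^{m/2}+1$ and $\rho_i=1+n^{1-m/2}>1$. So $\cB$ is a B tensor with $\Lambda_{2,2}(\cB)=n^{m/2}+n$, and Theorem \ref{thm41} applies. Also $n^{d/2}\|a\|_2=n^m+n^{m/2}$.

In each row $i$, move the whole off-diagonal sum $n^d-1$ to one position $(i,j,\dots,j)$ with $j\neq i$. The resulting nonnegative tensor $\cA$ has the same diagonal and row sums as $\cB$. Taking $x=e_j$ in \eqref{eqK} gives $K_{2,2}(\cA)\geq n^d-1$.
\end{proof}

We can now state the improved form of Lemma \ref{lem21}.

\begin{theorem}\label{thm42}
Let $\cB\in T_{m,n}$ be a B tensor, let $x$ solve $TCP(\cB,q)$, and let $1\leq p\leq r\leq\infty$.
\begin{itemize}
\item[(i)] We have
$$\max_{i\in[n]}\frac{(-q_i)_+}{a_i}\leq\|x\|_1^d\leq n^{d(1-1/p)}\|x\|_p^d.$$
For every $a>0$, every $q<0$ and every $p$, the resulting lower bound for $\|x\|_p$ is the infimum of $\|x\|_p$ over all B tensors with diagonal $a$ and all their solutions.
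\item[(ii)] We have
$$\frac{\|(-q)_+\|_r}{n^{d(1-1/p)}\|\rho\|_r+\|a-\rho\|_\infty}\leq\|x\|_p^d.$$
For every $\cB$, the denominator is less than twice the best constant $K_{p,r}(\cB)$. If $m\geq3$ and $1<p\leq m-1$, it may be replaced by $(1+\varepsilon_n)^d\Lambda_{p,r}(\cB)$, which is at most $(1+\varepsilon_n)^dK_{p,r}(\cB)$.
\item[(iii)] Let $\cB$ be symmetric and numbered so that $a_1\leq\dots\leq a_n$, and let $\rho^*$ be given by \eqref{eqstar}. Then
$$\frac{\|(-q)_+\|_\infty}{n^d\rho_n^*}\leq\|x\|_\infty^d,\qquad
\frac{\|(-q)_+\|_r}{n^{d(1-1/p)}\|\rho^*\|_r+a_n}\leq\|x\|_p^d.$$
Among constants valid for all symmetric B tensors with diagonal $a$, the first denominator is the smallest possible, and the second is at most twice the smallest possible. Moreover,
\begin{equation}\label{eqgain}
n^d\rho_n^*\leq n^{m-1}a_1+n(a_n-a_1).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
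(i) By Theorem \ref{thm31}(i), $-q_i\leq(\cB x^d)_i\leq a_i\|x\|_1^d$. The second inequality is H\"older's.

Now fix $a>0$ and $q<0$. Take $t>\max_i(-q_i/a_i)$ and put $\rho=-q/t$, so that $0<\rho_i<a_i$. Consider the tensor whose $i$th row has diagonal entry $a_i$ and all other entries equal to $(n^d\rho_i-a_i)/(n^d-1)$. These entries are less than the row mean $\rho_i$, so it is a B tensor. It maps $x=t^{1/d}e/n$ to $t\rho=-q$. Thus $x$ is a solution, and $n^{d(1-1/p)}\|x\|_p^d=t$. Let $t$ decrease to $\max_i(-q_i/a_i)$.

(ii) This is Theorem \ref{thm41} combined with the definition of $K_{p,r}$.

(iii) By Theorem \ref{thm32} and \eqref{eqK}, the smallest constant valid for all symmetric B tensors with diagonal $a$ is $K_{p,r}(\cH(\rho^*))$. The tensor $\cH(\rho^*)$ is nonnegative, so for $p=r=\infty$ this is its largest row sum $n^d\rho_n^*$.

The second bound follows from (ii) and $\rho\leq\rho^*$. Testing \eqref{eqK} with $e_n$ and $n^{-1/p}e$ shows that $K_{p,r}(\cH(\rho^*))$ is at least each of the two terms in its denominator.

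Finally, the denominator in \eqref{eqstar} equals $1$ for $k=1$. For $k\geq2$ it is at least $n^d-(n-1)^d\geq n^{d-1}$. This proves \eqref{eqgain}.
\end{proof}

Part (i) alone implies the three inequalities of Lemma \ref{lem21}. Indeed, it gives $(-q)_+\leq\|x\|_1^d\,a$, and hence
$$\|(-q)_+\|_p\leq n^{d(1-1/p)}\|a\|_p\|x\|_p^d.$$
For $p>1$ and $x\neq0$ this is strict: either H\"older's inequality is strict, or $x$ is a multiple of $e$ and $-q=\|x\|_1^d\rho<\|x\|_1^da$. The cases $p=\infty$ and $p=2$ are Lemma \ref{lem21}(i) and (ii). The case $p=m$ is Lemma \ref{lem21}(iii) for every order, with $\|a\|_m$ in place of $\|a\|_{m/d}$, a gain of up to $n^{(m-2)/m}$. For symmetric tensors, \eqref{eqgain} improves Lemma \ref{lem21}(i) by a factor of at least $n^{m-2}/2$ whenever $a_n\geq n^{m-2}a_1$, still using only the diagonal.

\section{Upper bounds for the solution set}

The row means give an upper bound of the same shape as Theorem \ref{thm42}(i).

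\begin{theorem}\label{thm51}
Let $\cB\in T_{m,n}$ be a B tensor. Every solution of $TCP(\cB,q)$ satisfies
$$\|x\|_1^d\leq\max_{i\in[n]}\frac{(-q_i)_+}{\rho_i}.$$
Equality holds for $q=-n^d\rho$ and the solution $x=e$.
\end{theorem}

\begin{proof}
Suppose $x\neq0$, and let $x_i=\|x\|_\infty$. Then $-q_i=(\cB x^d)_i\geq\rho_i\|x\|_1^d$ by Theorem \ref{thm31}(ii). The last assertion follows from $\cB e^d=n^d\rho$.
\end{proof}

For symmetric B tensors we can find the best constant $\kappa_{1,\infty}$ itself.

\begin{theorem}\label{thm52}
Let $\cB\in S_{m,n}$ be a B tensor, of even or odd order.
\begin{itemize}
\item[(i)] $TCP(\cB,-e)$ has exactly one solution $u$, and $u>0$. The vector $u/\|u\|_1$ is the unique minimizer of $\cB y^m$ on $\Delta$, and the minimum is $\lambda=\|u\|_1^{-d}$.
\item[(ii)] For every $q$, every solution of $TCP(\cB,q)$ satisfies
$$\frac{\|(-q)_+\|_\infty}{\|a\|_\infty}\leq\|x\|_1^d\leq\frac{\|(-q)_+\|_\infty}{\lambda}.$$
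Both constants are best for $\cB$, that is, $K_{1,\infty}(\cB)=\|a\|_\infty$ and $\kappa_{1,\infty}(\cB)=\lambda$.
\item[(iii)] $\lambda$ is the minimum on $[0,1]^n$ of the convex function \eqref{eqf} below. For fixed $m$ and rational $\cB$, it can be computed with relative error $\varepsilon$ in time polynomial in the length of $\cB$ and $\log(1/\varepsilon)$.
\end{itemize}
\end{theorem}

\begin{proof}
Renumber the indices so that $\rho_1\leq\dots\leq\rho_n$, and put
$$\cZ=(z_{i_1\cdots i_m})=\cB-\sum_{k=1}^nw_k\cE^{J_k}.$$
By \eqref{eqH} and Lemma \ref{lem31}(i), $\cZ$ is symmetric with negative off-diagonal entries. Also
\begin{equation}\label{eqrow}
(\cB y^d)_i=(\cZ y^d)_i+\sum_{k\leq i}w_ky(J_k)^d.
\end{equation}

(i) A solution $u$ exists by Lemma \ref{lem21}, and clearly $u\neq0$. Suppose that $u$ has a zero component. For each $i$ with $u_i=0$ we have $(\cZ u^d)_i<0$, so \eqref{eqrow} gives
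$$1\leq(\cB u^d)_i<\eta(u).$$
For each $i$ with $u_i>0$ we then have $(\cB u^d)_i=1<\eta(u)$. Summing over all $i$ contradicts Lemma \ref{lem31}(ii). Hence $u>0$ and $\cB u^d=e$.

Put $v=u/\|u\|_1$ and $\lambda=\|u\|_1^{-d}$. Then $\cB v^d=\lambda e$ and $\cB v^m=\lambda$. Lemma \ref{lem31}(ii) gives $\eta(v)\leq\lambda$, and therefore
\begin{equation}\label{eqg}
g_i:=(\cZ v^d)_i=\lambda-\sum_{k\leq i}w_kv(J_k)^d\geq0.
\end{equation}

Let $y\geq0$ and $t_i=y_i/v_i$. The arithmetic-geometric mean inequality and the symmetry of $\cZ$ give
$$\cZ y^m\geq\sum_{i_1,\dots,i_m}z_{i_1\cdots i_m}v_{i_1}\cdots v_{i_m}\frac{t_{i_1}^m+\dots+t_{i_m}^m}{m}=\sum_{i=1}^ng_iv_it_i^m.$$
Since all off-diagonal entries are negative, this is strict unless all $t_i$ are equal. Using \eqref{eqg} and $t_i^m\geq1+m(t_i-1)$, we obtain
\begin{equation}\label{eqZ}
\cZ y^m\geq\cZ v^m+m\sum_{i=1}^ng_i(y_i-v_i).
\end{equation}

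Define, for $y\geq0$,
$$\Psi(y)=\cZ y^m+\sum_{k=1}^nw_k\Big(1-\sum_{j<k}y_j\Big)_+^m.$$
On $\Delta$ we have $\Psi(y)=\cB y^m$. The function $t\mapsto(t_+)^m$ is convex, so
\begin{equation}\label{eqE}
\Big(1-\sum_{j<k}y_j\Big)_+^m\geq v(J_k)^m-m\,v(J_k)^d\sum_{j<k}(y_j-v_j).
\end{equation}
Multiply \eqref{eqE} by $w_k$, sum over $k$, and add \eqref{eqZ}. By \eqref{eqg}, the coefficient of $y_i-v_i$ is
$$m\Big(g_i-\sum_{k>i}w_kv(J_k)^d\Big)=m(\lambda-\eta(v)),$$
which does not depend on $i$. Thus
\begin{equation}\label{eqPsi}
\Psi(y)\geq\lambda+m(\lambda-\eta(v))(\|y\|_1-1)\quad\mbox{for all }y\geq0,
\end{equation}
with strict inequality unless $y$ is a multiple of $v$. So $v$ is the unique minimizer of $\cB y^m$ on $\Delta$, and $\lambda$ is the minimum. This determines $u=\lambda^{-1/d}v$, which proves uniqueness.

(ii) The lower bound and the value of $K_{1,\infty}(\cB)$ follow from Theorems \ref{thm42}(i) and \ref{thm41}(i). For the upper bound we use (i) and argue as Song and Yu \cite{SY} do:
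$$\lambda\|x\|_1^m\leq\cB x^m=-q^\top x\leq\|(-q)_+\|_\infty\|x\|_1.$$
Equality holds for $q=-e$ and $x=u$.

(iii) For $\xi\in[0,1]^n$, let
\begin{equation}\label{eqf}
f(\xi)=\Psi\big(\xi^{[1/m]}\big)+m\|a\|_\infty\Big(1-\sum_{j=1}^n\xi_j^{1/m}\Big)_+.
\end{equation}
The term $\cZ(\xi^{[1/m]})^m$ is a linear function minus a positive combination of geometric means, so it is convex. Every other term is a convex nondecreasing function of a convex function $1-\sum_{j\in J}\xi_j^{1/m}$. Hence $f$ is convex.

Since $0\leq\lambda-\eta(v)\leq\lambda\leq\cB e_1^m\leq\|a\|_\infty$, inequality \eqref{eqPsi} gives $f\geq\lambda$. Also $f(v^{[m]})=\lambda$. So $\min f=\lambda$.

The diagonal entries of $\cZ$ are $a_i-\rho_i$, so $0<f\leq C:=(n+m+1)\|a\|_\infty$. The compact convex set
$$Q=\{(\xi,t):\ \xi\in[0,1]^n,\ f(\xi)\leq t\leq C+1\}$$
contains $[0,1]^n\times[C,C+1]$ and is contained in $[0,1]^n\times[0,C+1]$. For a rational point $(\xi,t)$ of the latter box, we can compute $\tilde f$ with $|\tilde f-f(\xi)|\leq\delta/2$ in polynomial time. If $t<\tilde f-\delta/2$, the point is not in $Q$. Otherwise its distance from $Q$ is at most $\delta$.

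Lemma \ref{lem22} therefore computes $\lambda=\min_Qt$ to any additive accuracy in polynomial time. Theorem \ref{thm51} with $q=-e$ gives $\lambda\geq\rho_1$, so additive error $\varepsilon\rho_1$ suffices.
\end{proof}

For $m=2$, the positivity of $u$ corresponds to the known sign of the column sums of the inverse of a B matrix; see \cite{CGP,C}. For nonsingular M tensors, Ding and Wei \cite{DW} proved that every positive right-hand side gives a unique positive solution. For symmetric B tensors, in contrast, the choice $q=-e$ matters, and the form need not be convex on $\Delta$.

\begin{example}
Let $\cB\in S_{3,4}$ have $b_{111}=b_{222}=b_{333}=18$ and $b_{444}=2$. Let $b_{ijk}=-7$ when $\{i,j,k\}=\{1,2,3\}$, and let all other entries be $1$. Then $\cB$ is a B tensor, $\cB y^3$ is not convex on $\Delta$, and $TCP(\cB,q)$ has at least two solutions for $q=-(68,1,1,1)^\top$.
\end{example}

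\begin{proof}
Every row mean is $17/16>1$, so $\cB$ is a B tensor. For $y\geq0$,
$$\cB y^3=\|y\|_1^3+17(y_1^3+y_2^3+y_3^3)+y_4^3-48y_1y_2y_3.$$
Along $y=(t,t,\frac12,\frac12-2t)^\top$, its second derivative at $t=0$ is $-36$.

For $x=(2,1,1,0)^\top$ we get $\cB x^2=(68,1,1,16)^\top$. For $x=(\sqrt{34}/3,0,0,0)^\top$ we get $\cB x^2=(68,\frac{34}9,\frac{34}9,\frac{34}9)^\top$. Both vectors are solutions.
\end{proof}

For other pairs of norms we do not determine $\kappa_{p,r}$ exactly. Comparison of norms gives $\kappa_{1,\infty}\leq\kappa_{p,r}\leq n^m\kappa_{1,\infty}$, so Theorem \ref{thm52} approximates it within a polynomial factor for symmetric B tensors. Without symmetry, even a far weaker approximation is out of reach.

\begin{theorem}\label{thm53}
Fix $m\geq3$, $1\leq p,r\leq\infty$ and $0<\delta<1$. For rational B tensors $\cB\in T_{m,n}$, it is NP-hard to approximate either of the following within a factor $2^{n^{1-\delta}}$:
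\begin{itemize}
\item[(i)] the largest $p$-norm of a solution of $TCP(\cB,-e_1)$;
\item[(ii)] the constant $\kappa_{p,r}(\cB)$.
\end{itemize}
\end{theorem}

\begin{proof}
We reduce from the NP-complete clique problem \cite{Ka}. Let $\Gamma_0$ be a graph with $h$ vertices, and let $2\leq k\leq h$. The tensor will contain one row that tests for a $k$-clique, and a chain of rows that amplifies the outcome.

\emph{Construction.} Fix a positive integer $c$ with $(1+2/c)(1-\delta)<1$. Put $\ell=h^c$ and $N=24k(\ell+1)$. Replace each vertex of $\Gamma_0$ by $N$ copies, and join two copies exactly when their originals are adjacent. The new graph has the same clique number as $\Gamma_0$. Let $V$ be its vertex set and $M$ its adjacency matrix. Put
$$n=1+hN+\ell,\qquad W=4^dn^{d+1}2^\ell,\qquad\gamma=\frac1{3k(k-1)}\geq\frac1n,$$
$$\theta=1-\frac1{k-1}+\gamma=1-\frac1k-2\gamma>0.$$
Write $x=(t,\xi,y)\in\R\times\R^V\times\R^\ell$, and let $s$ be the sum of all coordinates of $x$. We prescribe the components of $\cB x^d$ belonging to $t$, $\xi_v$, $y_1$ and $y_j$ to be, respectively,
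$$
\begin{aligned}
F_0&=(1+2^{-\ell})t^d-t^{d-1}y_\ell,\\
G_v&=s^d+W\xi_v^{d-1}(2\xi_v-t)&&(v\in V),\\
F_1&=\theta s^d+n^dy_1^d-s^{d-2}\,\xi^\top M\xi,\\
F_j&=s^d+y_j^d+W(y_j^d-t^{d-1}y_{j-1})&&(2\leq j\leq\ell).
\end{aligned}
$$
The component belonging to a coordinate $x_i$ has the form $\beta s^d+\beta'x_i^d-P(x)$. Here $\beta\geq0$, and $P$ is a form of degree $d$ with nonnegative coefficients, with no term $x_i^d$, and with $P(e)<\beta'$. It is represented by a row with diagonal entry $\beta+\beta'$, off-diagonal entries at most $\beta$, and mean $\beta+(\beta'-P(e))/n^d>\beta$. So $\cB$ is a B tensor, and it is constructed in polynomial time.

\emph{Case 1: $\Gamma_0$ has no $k$-clique.} We claim that every nonzero $x\geq0$ has an index $i$ with
$$x_i>0\quad\mbox{and}\quad(\cB x^d)_i\geq n^{-d}s^d.$$
Suppose first that $y\neq0$, and let $j$ be the first index with $y_j>0$. If $j=1$, Lemma \ref{lem23} gives $\xi^\top M\xi\leq(\theta-\gamma)s^2$, so $F_1\geq\gamma s^d$. If $j\geq2$, then $F_j\geq s^d$.

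Suppose next that $y=0$. If $t=\|x\|_\infty$, then $F_0\geq t^d\geq n^{-d}s^d$. Otherwise $\xi_v>t$ for some $v$, and $G_v\geq s^d$. This proves the claim.

For a solution $x$, the index in the claim satisfies $-q_i=(\cB x^d)_i$, and $\|x\|_p\leq s$. Hence
\begin{equation}\label{eqno}
\kappa_{p,r}(\cB)\geq n^{-d},\quad\mbox{and}\quad\|x\|_p^d\leq n^d\mbox{ for all solutions of }TCP(\cB,-e_1).
\end{equation}

\emph{Case 2: $\Gamma_0$ has a $k$-clique.} Let $S\subseteq V$ consist of the $kN$ copies of its vertices. Set $t=1$, $\xi_v=\zeta$ for $v\in S$, and $\xi_v=0$ for $v\notin S$. Let $(\zeta,y)$ range over the box
$$\tfrac14\leq\zeta\leq\tfrac12,\qquad\mu_j\leq y_j\leq1,\quad\mbox{where }\mu_j=n^{-(2/3)^{j-1}}\quad(1\leq j\leq\ell).$$
On this box $1\leq s\leq n$, and all $G_v$ with $v\in S$ are one and the same function $G$. We check the signs required by Lemma \ref{lem24} for $G,F_1,\dots,F_\ell$.

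At $\zeta=\frac12$ we have $G=s^d>0$. At $\zeta=\frac14$ we have $G=s^d-2W4^{-d}<0$.

At $y_1=1$ we have $F_1\geq n^d-s^d\geq0$. To treat $y_1=\mu_1=1/n$, put $\sigma=\|\xi\|_1$. Then
$$s\geq\sigma\geq\frac{kN}4\geq\frac{2(\ell+1)}\gamma,\qquad s-\sigma\leq\ell+1\leq\frac{\gamma s}2.$$
So $\sigma^2\geq(1-\gamma)s^2$, and
$$\xi^\top M\xi=\Big(1-\frac1k\Big)\sigma^2\geq\Big(1-\frac1k-\gamma\Big)s^2=(\theta+\gamma)s^2.$$
At $y_1=1/n$ we therefore have $F_1\leq1-\gamma s^d<0$.

Let $j\geq2$. At $y_j=1$ we have $F_j>0$. To treat $y_j=\mu_j$, put $\tau=\frac13(\frac23)^{j-2}\in[2^{-\ell},1]$. Since $d\geq2$,
$$\mu_j^d\leq\mu_j^2=\mu_{j-1}^{4/3}=\mu_{j-1}n^{-\tau}.$$
It follows that
$$y_{j-1}-\mu_j^d\geq\mu_{j-1}(1-n^{-\tau})\geq\frac{1-2^{-\tau}}n\geq\frac\tau{2n}\geq\frac{2^{-\ell-1}}n.$$
At $y_j=\mu_j$ we therefore have $F_j\leq n^d+1-4^dn^d/2<0$.

By Lemma \ref{lem24}, there is a point $x^*$ of the above form at which $G=F_1=\dots=F_\ell=0$. For $v\notin S$ we have $\xi_v=0$ and, because $d\geq2$, $G_v=s^d>0$. The remaining component $\varphi=F_0(x^*)$ satisfies
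$$0<\varphi\leq2^{-\ell}+1-\mu_\ell\leq2^{-\ell}+(2/3)^{\ell-1}\ln n\leq n(2/3)^{\ell-1}.$$
Thus $x=\varphi^{-1/d}x^*$ solves $TCP(\cB,-e_1)$. Since $\|x^*\|_p\geq1$,
\begin{equation}\label{eqyes}
\kappa_{p,r}(\cB)\leq n(2/3)^{\ell-1},\qquad\|x\|_p^d\geq n^{-1}(3/2)^{\ell-1}.
\end{equation}

\emph{The gap.} By \eqref{eqno} and \eqref{eqyes}, the two cases are separated by a factor $(3/2)^{\ell-1}n^{-m}$ for the quantity in (ii), and by its $d$th root for the quantity in (i). Now $n\leq50h^2\ell=50\ell^{1+2/c}$, so $n^{1-\delta}=o(\ell)$ as $h\to\infty$. For all large $h$, both factors therefore exceed $2^{2n^{1-\delta}}$. An approximation of either quantity within $2^{n^{1-\delta}}$ then decides whether $\Gamma_0$ has a $k$-clique.
\end{proof}

\end{document}
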